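\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\df}{{\downarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\nil}{\mathbf{0}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\bb}{\mathrel{\underline{\leftrightarrow}_b}}
\newcommand{\sq}{\sqsubseteq}

\title{An exact theory of safely desynchronisable closed loop systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervisor is designed as if it communicated with its plant instantly, but in an implementation the two exchange messages through buffers. Beohar and Cuijpers proposed sufficient conditions under which inserting bags into a deterministic closed loop system preserves its behaviour modulo branching bisimilarity. Their diamond property excludes every conflict between actions. We give conditions that let the supervisor choose between commands, and that also make the implementation \emph{safe}: both components stay within the closed loop behaviour, and neither refuses its oldest pending message. For every pair of bag sizes, finite or infinite, our conditions are necessary and sufficient for safety together with branching bisimilarity. For finite-state systems, the set of all such sizes is computable in polynomial time. The earlier theorem follows under a restriction on the size of the plant's output bag, without which it is false. If either half of safety is dropped, the decision problem for unbounded bags, or for all finite sizes at once, becomes Ackermann-hard.
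\end{abstract}

\section{Introduction}

In supervisory control theory \cite{RW}, a \emph{plant} is made to meet a requirement by composing it synchronously with a \emph{supervisor}. The composition is called the \emph{closed loop system}. In an implementation, messages take time to arrive. A command of the supervisor may cross a response of the plant, and one message may overtake another. The designer therefore needs to know whether the closed loop behaviour survives, and with which buffers.

Balemi \cite{Balemi} treated communication delays as a synthesis problem. Fischer and Janssen \cite{FJ} studied the insertion of buffers modulo failure equivalence. Beohar and Cuijpers \cite{BC10} used bags as buffers, and called a closed loop system \emph{desynchronisable} if it is branching bisimilar to its buffered version. Their main theorem states that well-posedness, a reordering property and a diamond property imply desynchronisability for all bag sizes. They left open how far the diamond property can be weakened, and what it costs to check such conditions.

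The same authors later gave sufficient conditions for systems that interact with an environment \cite{BC11}. For queues, they obtained necessary and sufficient conditions, and showed that the diamond property can be avoided by making the queues half-duplex \cite{BC14}; see also \cite{Beohar}. Related questions have been studied for communicating automata. Hennicker and Bidoit \cite{HB} give compatibility criteria over queues. Finkel and Lozes \cite{FL} prove that synchronisability over queues is undecidable in general and decidable on oriented rings. Di Giusto, Lozes and Urso \cite{DLU} decide deadlock-free realisability over bags for global types that are given with a complement. We know of no exact conditions for the architecture of \cite{BC10}, or for its dependence on the bag sizes.

In this paper we keep the setting of \cite{BC10}: two deterministic components, without external actions, connected by two bags. We weaken the conditions, strengthen the conclusion by a safety guarantee, and prove the converse. The results are the following.
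\begin{itemize}
\item For each pair of bag sizes, four conditions on the synchronous system hold if and only if the system is safe and desynchronisable (Theorem~\ref{thm:main}). The components may have infinitely many states.
\item For finite-state systems, all sizes with this property can be computed in polynomial time (Corollary~\ref{cor:sizes}).
\item The theorem of \cite{BC10} fails for finite output bags. Under its hypotheses we determine exactly the sizes for which its conclusion holds (Corollary~\ref{cor:old}).
\item Safety consists of two requirements. If only one is kept, no exact criterion can be checked in primitive recursive time (Theorem~\ref{thm:hard}). The same is true if neither is kept.
\end{itemize}

\subsection{Architecture}

One bag, of size $m$, carries commands to the plant. Another, of size $n$, carries responses to the supervisor. Each message now gives rise to two events, its sending and its reception, and one of them must be hidden. Four construction methods are listed in \cite{BC10}. Method M1 hides the events of the plant, M2 those of the supervisor, M3 all receptions, and M4 all sendings. The theorem of \cite{BC10} concerns M1, and we use M1 unless we say otherwise.

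\subsection{Outline}

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:async} defines the asynchronous system and its safety. Section~\ref{sec:main} contains the conditions and the main theorem. Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:other} treats the methods M2 and M3 and buffers other than bags, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We consider transition systems labelled by action names and by the silent action $\tau$. We write $\Rightarrow$ for a possibly empty sequence of silent steps. A name $\alpha$ is \emph{weakly enabled} at a state $c$ if $c\Rightarrow c'\step{\alpha}c''$ for some $c',c''$. A \emph{run} is a finite path from the initial state, and its \emph{visible trace} is its sequence of labels with $\tau$ removed.

\begin{definition}[\cite{GW}]
A symmetric relation $\Phi$ is a \emph{branching bisimulation} if, whenever $c\mathrel\Phi d$ and $c\step{\alpha}c'$, either $\alpha=\tau$ and $c'\mathrel\Phi d$, or $d\Rightarrow d''\step{\alpha}d'$ with $c\mathrel\Phi d''$ and $c'\mathrel\Phi d'$. We write $c\bb d$ if some branching bisimulation relates $c$ and $d$. \qed
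\end{definition}

In a deterministic system without silent steps, $q\cdot x$ denotes the state reached from $q$ by the word $x$. We write $q\cdot x\df$ if this state exists. The next lemma is a variant of the familiar collapse of equivalences on deterministic systems \cite{Eng}.

\begin{lemma}\label{lem:crit}
Let $q_0$ be the initial state of a deterministic system without silent steps, and $c_0$ the initial state of any system. Then $q_0\bb c_0$ iff the following holds for every run from $c_0$, with visible trace $v$ and last state $c$: the state $q_0\cdot v$ exists, and it enables exactly the names that are weakly enabled at $c$. In that case $q_0\cdot v\bb c$.
\end{lemma}

\begin{proof}
Let $\Phi$ witness $q_0\bb c_0$. The deterministic system can match a silent step only by standing still, and a visible step only by its unique step with that label. By induction on the run, $q_0\cdot v$ exists and is related to $c$. Hence every name enabled at $q_0\cdot v$ is weakly enabled at $c$. If $\alpha$ is weakly enabled at $c$, then $v\alpha$ is the visible trace of a run, so $q_0\cdot v\alpha\df$.

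Conversely, relate $c$ and $q_0\cdot v$ for every run. A silent step of $c$ is matched by standing still, and a visible step by the same step of $q_0\cdot v$. A step $\alpha$ of $q_0\cdot v$ is matched by a path $c\Rightarrow c'\step{\alpha}c''$, in which $c'$ is related to $q_0\cdot v$ and $c''$ to $q_0\cdot v\alpha$.
\end{proof}

The action names form two disjoint finite sets: the \emph{commands} $I$, sent by the supervisor, and the \emph{responses} $O$, sent by the plant. Throughout, $a\in I$, $b\in O$, $y\in I^*$ and $x\in O^*$. We write $a\notin y$ if $a$ does not occur in $y$. Since a name determines its sender, we omit the marks $!$ and $?$ from process terms.

\begin{definition}
A \emph{plant} $P$ and a \emph{supervisor} $S$ are deterministic transition systems over $I\cup O$ without silent steps, with initial states $p_0$ and $s_0$. Their \emph{closed loop system} has the initial state $q_0=(p_0,s_0)$, and $(p,s)\cdot\alpha=(p\cdot\alpha,s\cdot\alpha)$ whenever both components exist. We denote its set of reachable states by $Q$ and its set of traces by $L$. \qed
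\end{definition}

\begin{definition}[The conditions of \cite{BC10}]\label{def:old}
Each of the following is required at all $q=(p,s)\in Q$.
\begin{itemize}
\item \emph{Well-posedness:} $s\cdot a\df$ implies $q\cdot a\df$, and $p\cdot b\df$ implies $q\cdot b\df$.
\item \emph{Reordering property:} $q\cdot ya\df$ and $p\cdot a\df$ imply $q\cdot a\df$; also, $q\cdot xb\df$ and $s\cdot b\df$ imply $q\cdot b\df$.
\item \emph{Diamond property:} if $q$ enables distinct names $\alpha$ and $\beta$, then $q\cdot\alpha\beta$ and $q\cdot\beta\alpha$ exist and are equal. \qed
\end{itemize}
\end{definition}

\section{From synchrony to safe asynchrony}\label{sec:async}

We record the contents of a bag as a word, oldest message first. The receiver may still take any message. Forgetting the order is therefore a strong bisimulation onto the system of \cite{BC10}, which uses multisets.

\begin{definition}
Let $m,n\in\{1,2,\dots,\infty\}$. The \emph{asynchronous closed loop system} with sizes $(m,n)$ has configurations $(p,\mu,\nu,s)$ with $\mu\in I^*$ and $\nu\in O^*$. It starts in $c_0=(p_0,\eps,\eps,s_0)$. It has the following steps, provided that the new component state exists.
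\[
\begin{array}{lrcll}
\text{R1.}&(p,\mu,\nu,s)&\step{a}&(p,\mu a,\nu,s\cdot a)&\text{if }|\mu|<m,\\
\text{R2.}&(p,\mu,\nu,s)&\step{\tau}&(p\cdot b,\mu,\nu b,s)&\text{if }|\nu|<n,\\
\text{R3.}&(p,yay',\nu,s)&\step{\tau}&(p\cdot a,yy',\nu,s)&\text{if }a\notin y,\\
\text{R4.}&(p,\mu,xbx',s)&\step{b}&(p,\mu,xx',s\cdot b)&\text{if }b\notin x.
\end{array}
\]
The closed loop system is \emph{desynchronisable} with sizes $(m,n)$ if $q_0\bb c_0$. \qed
\end{definition}

A run has two \emph{histories}: the word $u$ of names performed by the plant, and the word $w$ of names performed by the supervisor. Under M1 the visible trace is $w$. Desynchronisability says nothing directly about $u$, although $u$ is what the plant really does.

\begin{example}
Let $P=a_1.a_2.b.P+a_2.a_1.b.P$ and $S=a_1.a_2.b.S$. The purpose of $S$ is to enforce the order $a_1a_2$. The system is desynchronisable with all sizes, because the plant answers after receiving both commands in either order. Yet for $m\geq2$ the plant can execute the forbidden word $a_2a_1$. \qed
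\end{example}

The first requirement below excludes such runs. The second says that delivery in the order of sending is never refused. It is the classical absence of unspecified receptions \cite{BZ}.

\begin{definition}
The asynchronous system is
\begin{itemize}
\item \emph{legal} if both histories of every run belong to $L$;
\item \emph{receptive} if, in every reachable $(p,\mu,\nu,s)$, the state $p$ enables the first letter of $\mu$ and $s$ enables the first letter of $\nu$, whenever these letters exist.
\end{itemize}
It is \emph{safe} if it is legal and receptive. A closed loop system is \emph{safely desynchronisable} with sizes $(m,n)$ if it is desynchronisable and its asynchronous system is safe, both with these sizes. \qed
\end{definition}

\section{Safely desynchronisable closed loop systems}\label{sec:main}

When messages cross or overtake each other, the two components see different histories. The plant then believes that the closed loop is in a state $e$, while the supervisor believes that it is in a state $f$. The conditions of \cite{BC10} force $e=f$ once all messages have arrived. We only ask that the disagreement be harmless.

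\begin{definition}\label{def:pre}
For $q\in Q$, let $\Ev(q)=\{b\in O\mid q\cdot xb\df\text{ for some }x\in O^*\}$. Let $\sq$ be the largest relation on $Q$ such that $e\sq f$ implies:
\begin{itemize}
\item[(i)] if $f\cdot a\df$, then $e\cdot a\df$ and $e\cdot a\sq f\cdot a$;
\item[(ii)] if $e\cdot b\df$, then $f\cdot b\df$ and $e\cdot b\sq f\cdot b$;
\item[(iii)] $\Ev(f)\subseteq\Ev(e)$. \qed
\end{itemize}
\end{definition}

Clauses (i) and (ii) define an alternating simulation \cite{AHKV,dAH}. They are also the clauses of the well-posedness relation of \cite{BC10}, applied here to two states of the closed loop. The identity satisfies (i)--(iii), and relations satisfying them are closed under union and composition. Hence $\sq$ exists and is a preorder. By induction, (i) extends to words of commands and (ii) to words of responses. From now on, a statement such as $q\cdot ba\sq q\cdot ab$ includes the assertion that both states exist.

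We keep well-posedness and add three conditions, each required at all $q=(p,s)\in Q$. The first concerns messages that travel in opposite directions, and the second concerns messages that travel in the same direction. The third ensures that the plant cannot silently withdraw a response.

\begin{definition}
The \emph{crossing property} holds if $q\cdot a\df$ and $q\cdot b\df$ imply $q\cdot ba\sq q\cdot ab$. \qed
\end{definition}

\begin{definition}
The \emph{overtaking property} for $(m,n)$ consists of two implications.
\begin{itemize}
\item[(O1)] If $a\notin y$, $|y|<m$, $q\cdot ya\df$ and $p\cdot a\df$, then $q\cdot ay\sq q\cdot ya$.
\item[(O2)] If $b\notin x$, $|x|<n$, $q\cdot xb\df$ and $s\cdot b\df$, then $q\cdot xb\sq q\cdot bx$. \qed
\end{itemize}
\end{definition}

\begin{definition}
The \emph{availability property} for $n$ holds if $q\cdot b\df$, $q\cdot x\df$ and $b\notin x$ imply $|x|<n$ and $b\in\Ev(q\cdot x)$. \qed
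\end{definition}

We prepare the main theorem with three lemmas. The first extends the crossing property to words.

\begin{lemma}[Generalised crossing property]\label{lem:cross}
Suppose that the crossing property holds and $q\in Q$. If $q\cdot y\df$ and $q\cdot x\df$, then $q\cdot xy\sq q\cdot yx$.
\end{lemma}

\begin{proof}
The claim is trivial if $x$ or $y$ is empty. First let $y=a$, and use induction on $x=bx'$. The crossing property gives $q\cdot ba\sq q\cdot ab$, so $q\cdot b$ enables both $a$ and $x'$. The induction hypothesis at $q\cdot b$, followed by (ii), gives
\[q\cdot bx'a\sq q\cdot bax'\sq q\cdot abx'.\]
Now use induction on $y=ay'$. We have just shown $q\cdot xa\sq q\cdot ax$, so $q\cdot a$ enables both $x$ and $y'$. The induction hypothesis at $q\cdot a$ gives $q\cdot axy'\sq q\cdot ay'x$. Clause (i) then gives $q\cdot xay'\sq q\cdot axy'$, and transitivity finishes the proof.
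\end{proof}

The next lemma is the invariant behind sufficiency. It is a one-sided form of clause C5 of the bisimulation used in \cite{BC10}, with $\sq$ in place of equality.

\begin{lemma}\label{lem:inv}
Suppose that the system is well posed and has the crossing property and the overtaking property for $(m,n)$. If a run with histories $u,w$ ends in $(p,\mu,\nu,s)$, then
\[q_0\cdot u\mu\sq q_0\cdot w\nu.\]
In particular, the asynchronous system is safe.
\end{lemma}

\begin{proof}
We use induction on the run. The empty run is covered by reflexivity. Put $e=q_0\cdot u$ and $f=q_0\cdot w$, and assume $e\cdot\mu\sq f\cdot\nu$. The plant component of $e$ is $p$, and the supervisor component of $f$ is $s$. There is one case for each rule.
\begin{itemize}
\item[R1.] The supervisor sends $a$. Well-posedness gives $f\cdot a\df$, so Lemma~\ref{lem:cross} gives $f\cdot\nu a\sq f\cdot a\nu$. By (i), $e\cdot\mu a\sq f\cdot\nu a\sq f\cdot a\nu$.
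\item[R2.] The plant sends $b$. Well-posedness gives $e\cdot b\df$, so Lemma~\ref{lem:cross} gives $e\cdot b\mu\sq e\cdot\mu b$. By (ii), $e\cdot b\mu\sq e\cdot\mu b\sq f\cdot\nu b$.
\item[R3.] The plant takes $a$ from $\mu=yay'$. Here $|y|<m$, so (O1) gives $e\cdot ay\sq e\cdot ya$. By (i), $e\cdot ayy'\sq e\cdot\mu\sq f\cdot\nu$.
\item[R4.] The supervisor takes $b$ from $\nu=xbx'$. Here $|x|<n$, so (O2) gives $f\cdot xb\sq f\cdot bx$. By (ii), $e\cdot\mu\sq f\cdot\nu\sq f\cdot bxx'$.
\end{itemize}
In each case the two ends of the chain give the claim for the extended run. Safety follows because $u\mu\in L$ and $w\nu\in L$.
\end{proof}

For necessity we look at configurations with empty buffers, as is done for queues in \cite{BC14,FL}.

\begin{lemma}\label{lem:rest}
Suppose that the system is safely desynchronisable with sizes $(m,n)$. If a run with histories $u,w$ ends with both bags empty, then $q_0\cdot u\sq q_0\cdot w$.
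\end{lemma}

\begin{proof}
By legality, $e=q_0\cdot u$ and $f=q_0\cdot w$ exist. We show that the set of all pairs $(e,f)$ obtained in this way satisfies (i)--(iii).

If $f\cdot a\df$, the supervisor can send $a$, and by receptivity the plant can take it. The bags are empty again, so $(e\cdot a,f\cdot a)$ is another such pair. This proves (i), and (ii) is symmetric.

For (iii), let $f\cdot xb\df$. By Lemma~\ref{lem:crit}, applied letter by letter, the run has an extension with visible trace $xb$. No command is sent in this extension, so the plant performs a word $x'\in O^*$. The supervisor receives $b$ and the bags were empty, so $b$ occurs in $x'$. Legality gives $e\cdot x'\df$, and hence $b\in\Ev(e)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m,n\in\{1,2,\dots,\infty\}$. A closed loop system is safely desynchronisable with sizes $(m,n)$ if and only if it is well posed and has the crossing property, the overtaking property for $(m,n)$ and the availability property for $n$.
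\end{theorem}

\begin{proof}
\emph{Sufficiency.} The asynchronous system is safe by Lemma~\ref{lem:inv}. We verify the criterion of Lemma~\ref{lem:crit}. Let a run with histories $u,w$ end in $c=(p,\mu,\nu,s)$, and put $e=q_0\cdot u$ and $f=q_0\cdot w$. If $\alpha$ is weakly enabled at $c$, then $w\alpha\in L$ by legality, so $f$ enables $\alpha$. For the converse there are three cases.
\begin{itemize}
\item Let $f\cdot a\df$. The plant can silently take all of $\mu$ in order, after which the supervisor can send $a$.
\item Let $f\cdot b\df$, where $b$ occurs in $\nu$. Then R4 applies at once.
\item Let $f\cdot b\df$ and $b\notin\nu$. Availability, Lemma~\ref{lem:inv} and (iii) give $b\in\Ev(f\cdot\nu)\subseteq\Ev(e\cdot\mu)$. Choose a shortest $x$ with $e\cdot\mu xb\df$, so that $b\notin x$. By (ii), $f\cdot\nu xb\df$. Availability, applied to $\nu x$, gives $|\nu x|<n$. Thus the plant can silently take $\mu$ and send $xb$, after which the supervisor can take $b$.
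\end{itemize}

\emph{Necessity.} Let $q=(p,s)\in Q$. Follow a trace from $q_0$ to $q$, and deliver each message as soon as it is sent. This run ends in $(p,\eps,\eps,s)$, and both its histories lead to $q$. We extend it in a different way for each condition.
\begin{itemize}
\item \emph{Well-posedness.} If $s\cdot a\df$, the supervisor sends $a$, and receptivity gives $p\cdot a\df$. The case $p\cdot b\df$ is symmetric.
\item \emph{Crossing.} The supervisor sends $a$ and the plant sends $b$. By receptivity both messages can then be taken. The plant has performed $ba$ and the supervisor $ab$, so Lemma~\ref{lem:rest} gives $q\cdot ba\sq q\cdot ab$.
\item \emph{Overtaking.} For (O1), the supervisor sends $ya$, which fits into the bag. The plant takes $a$ and then, by receptivity, takes $y$ in order. Lemma~\ref{lem:rest} gives $q\cdot ay\sq q\cdot ya$. For (O2), the plant sends $xb$ and the supervisor takes $bx$.
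\item \emph{Availability.} Let $q\cdot b\df$, $q\cdot x\df$ and $b\notin x$. Suppose $|x|\geq n$, and let the plant silently send the first $n$ letters of $x$. Its output bag is now full and its input bag is empty, so no silent step is possible. Then $b$ is not weakly enabled, contrary to Lemma~\ref{lem:crit}. Hence $|x|<n$, and the plant can silently send $x$. By Lemma~\ref{lem:crit}, $b$ is still weakly enabled. So the plant can go on with a word of responses that contains $b$, and legality gives $b\in\Ev(q\cdot x)$. \qedhere
\end{itemize}
\end{proof}

To compare this with \cite{BC10}, define
\[\lambda=\sup\{\,|x| \;:\; q\in Q,\ b\in O,\ q\cdot b\df,\ q\cdot x\df,\ b\notin x\,\},\qquad \sup\emptyset=0.\]
Thus $\lambda$ measures how long the plant can postpone an enabled response by sending others. It is $0$ exactly when no state of $Q$ enables two responses.

\begin{corollary}\label{cor:old}
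Let a closed loop system satisfy the three conditions of Definition~\ref{def:old}. It is desynchronisable with sizes $(m,n)$ iff $n=\infty$ or $n>\lambda$. In that case it is safely desynchronisable.
\end{corollary}

\begin{proof}
Suppose that $q$ enables a name $\alpha$ and a word $v$ in which $\alpha$ does not occur. Repeated use of the diamond property shows that $q\cdot\alpha v$ and $q\cdot v\alpha$ exist and are equal. This gives the crossing property, and also the part $b\in\Ev(q\cdot x)$ of availability. In (O1) and (O2), the reordering property first gives $q\cdot a\df$ and $q\cdot b\df$ respectively, and the same observation then applies. The remaining part $|x|<n$ of availability holds iff $n=\infty$ or $n>\lambda$. If it holds, we apply Theorem~\ref{thm:main}. Its necessity was proved above without using safety.
\end{proof}

\begin{example}
The main theorem of \cite{BC10} is stated for all $m,n>0$, but the restriction on $n$ cannot be omitted. Let $P=S=R$ with $R=a.R+b_1.R+b_2.R$. The closed loop has one state and satisfies Definition~\ref{def:old}. For any finite $n$, the plant can silently fill its output bag with copies of $b_1$. Then $b_2$ is not weakly enabled, so the system is not desynchronisable. \qed
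\end{example}

\begin{example}
Let $P=S$ be either of the processes
\[R_1=a_1.b_1.R_1+a_2.b_2.R_1,\qquad R_2=a_1.b.\nil+b.a_1.a_2.\nil.\]
Both systems satisfy the conditions of Theorem~\ref{thm:main} for all sizes, and both violate the diamond property. In the first, the supervisor chooses between two commands. In the second, the two orders of $a_1$ and $b$ lead to states that are not even trace equivalent, but $a_2.\nil\sq\nil$. \qed
\end{example}

Although the conditions quantify over words, they can be checked for all sizes at once.

\begin{corollary}\label{cor:sizes}
The set of sizes with which a closed loop system is safely desynchronisable is either empty or of the form
\[\{(m,n)\mid m\leq M,\ n\leq N,\text{ and }(n>\lambda\text{ or }n=\infty)\},\]
where $M,N\in\{1,2,\dots,\infty\}$. If $P$ and $S$ are finite, this description is computable in polynomial time. Moreover, all sizes then belong to the set as soon as $(1,1)$ and $(k,k)$ do, where $k=|Q|(|Q|+1)$.
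\end{corollary}

\begin{proof}
The set is empty unless well-posedness, crossing, and availability for $n=\infty$ hold. Suppose they do. Let $M$ be the least $|y|$ in a violation of (O1) for $m=\infty$, and $N$ the least $|x|$ in a violation of (O2) for $n=\infty$. If there is no violation, the value is $\infty$. Empty words never give a violation. Theorem~\ref{thm:main} now yields the stated form.

Let $P$ and $S$ be finite. The sets $\Ev(q)$ are found by graph search. The relation $\sq$ is found by deleting pairs that violate (i)--(iii) from $Q\times Q$ until none is left. Well-posedness and crossing are then checked directly. For each $q$ and $b$ with $q\cdot b\df$, search from $q$ along responses other than $b$. This checks availability for $n=\infty$. It also gives $\lambda$, which is infinite if some search meets a cycle, and is the greatest length of a path otherwise.

To compute $M$, fix $q=(p,s)$ and $a$ with $p\cdot a\df$. Whether a word $y$ without $a$ violates (O1) depends only on the pair $(q\cdot y,q\cdot ay)\in Q\times(Q\cup\{\bot\})$, where $\bot$ means undefined. A breadth-first search through these $k$ pairs finds a shortest violation, and shows that $M<k$ or $M=\infty$. The same applies to $N$. Finally, membership of $(k,k)$ forces $M=N=\infty$, and membership of $(1,1)$ forces $\lambda=0$.
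\end{proof}

\section{Desynchronisability without safety}\label{sec:hard}

One may ask for a similar characterisation with a weaker safety requirement, or with none. We show that dropping either legality or receptivity makes the problem intractable.

A \emph{counter machine} $V$ has finitely many control states, among them $k_0$ and $k_f$, and counters $1,\dots,d$ with values in $\mathbb N$. Each transition $\delta$ has the form $(k,+i,k')$ or $(k,-i,k')$, and increments or decrements counter $i$. There are no zero tests. The machine \emph{accepts} if it has a run from $k_0$ to $k_f$ that starts and ends with all counters zero. Deciding acceptance is the reachability problem for vector addition systems with states. It is Ackermann-hard, and in particular not primitive recursive \cite{CO,Ler}.

We store the counters in the command bag. There is one response $b$. The commands are $a$, $z$, the \emph{tokens} $t_1,\dots,t_d$, and the \emph{requests}, which are the transitions $\delta$ and an end marker $\#$. The \emph{driver} is $D=D_{k_0}$, where
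\[D_k=\sum_{\delta=(k,-i,k')}\delta.b.D_{k'}\;+\;\sum_{i=1}^d t_i.\Big(\sum_{\delta=(k,+i,k')}\delta.b.D_{k'}\Big),\]
and $D_{k_f}$ has the further summand $\#.b.\nil$. The driver follows a path of $V$ and sends a token before each increment. The \emph{core} has the states $X$ (initial), $X'$, $X_1,\dots,X_d$ and $Y$, and the transitions
\[
\begin{gathered}
X\step{\delta}X'\ \text{ if $\delta$ is an increment},\qquad
X\step{\delta}X_i\ \text{ if $\delta$ decrements counter $i$},\\
X_i\step{t_i}X',\qquad X'\step{b}X,\qquad X\step{\#}Y.
\end{gathered}
\]
We complete the core in two ways. In both, every added transition ends outside the core.
\begin{itemize}
\item The process $G_1$ has new states $Z,Z'$ and transitions $X_i\step{b}Z$ and $Z'\step{b}Z$. Every request leads from $Z$ to $Z'$. Every token transition that is still missing is added: it leads to $Z$ from $X$ and $Z$, and to $Z'$ from all other states.
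\item The process $G_2$ has a new state $U$, reached by $z$ from $X$, $X'$ and each $X_i$. The state $U$ has loops for $b$, all tokens and all $\delta$. Every token leads from $Y$ to $b.\nil$.
\end{itemize}
Below, a pair $(P,S)$ stands for the asynchronous system with plant $P$ and supervisor $S$. A configuration is \emph{good} if every name enabled by its supervisor state is weakly enabled. It is \emph{critical} if the plant is in $Y$ and no token is pending.

\begin{lemma}\label{lem:critical}
Consider either $(G_1,D)$ or $(G_2,z.D)$. A reachable critical configuration is not good. If one is reachable for some sizes, then $V$ accepts. If $V$ accepts, then one is reachable for every $n$ and all sufficiently large $m$, including $m=\infty$.
\end{lemma}

\begin{proof}
A plant in $Y$ has used only core transitions. Both the core and the driver alternate between a request and $b$. Hence the plant has taken the requests $\delta_1,\dots,\delta_r,\#$ in the order of sending, and $\delta_1\cdots\delta_r$ is a path from $k_0$ to $k_f$.

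When the plant answers $\delta_j$, the driver is waiting for that answer. At that moment one token has been sent for each increment among $\delta_1,\dots,\delta_j$, and one has been taken for each decrement. So the number of pending tokens $t_i$ is the value of counter $i$, which is therefore not negative. The same count holds in $Y$, with $j=r$. Thus a critical configuration yields an accepting run. In such a configuration the driver waits for $b$, no $b$ is pending, and the plant cannot move. So it is not good.

Conversely, the driver and the core can follow an accepting run in this way, provided that the command bag holds its tokens, one request and $z$.
\end{proof}

\begin{lemma}\label{lem:pairs}
The following hold for all sizes.
\begin{enumerate}
\item The pairs $(D,D)$ and $(G_1,D)$ are receptive.
\item All reachable configurations of $(D,D)$, $(z.D,z.D)$ and $(G_2,G_2)$ are good.
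\item If $V$ does not accept, all reachable configurations of $(G_1,D)$ and $(G_2,z.D)$ are good.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be $G_2$ without its $z$-transitions. The closed loops of $(D,D)$, $(z.D,z.D)$ and $(G,G)$ satisfy the conditions of Theorem~\ref{thm:main}. Indeed, their two components are equal, no state enables both a command and a response, and there is only one response. Also, a command enabled at a state never occurs in a later position of a word of commands from that state. So these three pairs are safe, and their reachable configurations are good.

Consider $(G_1,D)$. Both components alternate between a request and $b$. So a request is pending only when the plant is in $X$ or $Z$, and $b$ is pending only when the driver waits for it. Every state of $G_1$ enables every token. Hence the pair is receptive. The plant can therefore always empty the command bag, so every command of the driver is weakly enabled. Suppose that the driver waits for $b$ and no $b$ is pending. After taking the request, if it is still pending, the plant is in $X'$, $X_i$, $Z'$ or $Y$. The first three can send $b$. If $V$ does not accept, then in $Y$ a token is pending, by Lemma~\ref{lem:critical}, and it leads to $Z'$. So the configuration is good.

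For the two pairs with plant $G_2$ we use the following observation. A reachable configuration is good if $z$ has been sent and the plant is in $X$, $X'$, $X_i$ or $U$. Indeed, the plant is in $U$ or can move there silently. There it can send $b$ if none is pending. If the supervisor still enables a command, then it has not sent $\#$, so the plant in $U$ can empty the command bag.

In $(G_2,z.D)$, the only configuration in which $z$ has not been sent is the initial one, which is good. The remaining case is that the plant has taken $\#$. The driver then enables at most the final $b$. If $V$ does not accept, a plant in $Y$ finds a token. Thus the final $b$ has been sent or can be sent silently, and the configuration is good.

In $(G_2,G_2)$, the supervisor never sends both $z$ and $\#$. So if $z$ has been sent, the observation applies. Otherwise the configuration is reachable in $(G,G)$, and every name other than $z$ that the supervisor enables is weakly enabled. The same holds for $z$, since the command bag can be emptied.
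\end{proof}

\begin{theorem}\label{thm:hard}
For finite closed loop systems that are well posed and have the reordering property, both of the following are Ackermann-hard to decide:
\begin{itemize}
\item desynchronisability with all finite sizes;
\item desynchronisability with sizes $(\infty,\infty)$.
\end{itemize}
This remains true for systems that are receptive for all sizes, and also for systems that are legal for all sizes.
\end{theorem}

\begin{proof}
From $V$ we construct, in polynomial time, the two systems
\[
\begin{gathered}
P_1=a.b.D+b.a.G_1,\qquad S_1=a.b.D+b.\nil,\\
P_2=S_2=a.b.z.D+b.a.G_2.
\end{gathered}
\]
In both, every trace of the supervisor is a trace of the plant. By Lemma~\ref{lem:crit}, each system is therefore desynchronisable iff all its reachable configurations are good. At every reachable closed loop state the two components enable the same names, except at $(a.G_1,\nil)$, where neither can send. So both systems are well posed and have the reordering property. The second is legal because $P_2=S_2$.

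Call the initial actions $a$ and $b$ of a component its \emph{prologue}. A configuration in which the supervisor is still in its prologue is good. Indeed, $a$ is its first command, and the first $b$ is pending or can be sent at once. Once the supervisor has performed $ab$ or $ba$, the plant has finished its prologue or can finish it by silently taking $a$. A configuration with a good silent successor is good. If $S_1$ begins with $b$, it stops, and nothing more is required of it.

It remains to consider runs in which both components have performed $a$ and $b$. They cannot both begin with a reception. So they continue as one of the pairs
\[(D,D),\ (G_1,D)\qquad\text{or}\qquad(z.D,z.D),\ (G_2,z.D),\ (G_2,G_2),\]
for the first and the second system respectively. None of these processes begins with a response. Hence, when the later prologue ends, at most some commands of the pair have been sent, and the configuration is reachable in that pair. Conversely, the initial configuration of each listed pair is reachable.

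By Lemmas~\ref{lem:critical} and~\ref{lem:pairs}, if $V$ does not accept, both systems are desynchronisable with all sizes. If $V$ accepts, neither is desynchronisable for any sufficiently large $m$, including $m=\infty$. Finally, the first system is receptive. A pending prologue message is the oldest in its bag and is enabled by its receiver, and the other messages are covered by Lemma~\ref{lem:pairs}(1).
\end{proof}

In particular, the quadratic bound $k$ of Corollary~\ref{cor:sizes} has no primitive recursive counterpart for plain desynchronisability. Otherwise, checking the finite systems up to that bound would decide acceptance in primitive recursive time.

\section{Other construction methods and buffers}\label{sec:other}

Safety does not depend on which events are hidden, and it is symmetric in the two components. So Theorem~\ref{thm:main} applies to M2 after exchanging plant and supervisor, $I$ and $O$, and $m$ and $n$.

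Under M3, the rules R1 and R2 are labelled by the message sent, and R3 and R4 are silent. Let $\approx$ be trace equivalence on $Q$. Let $\sq_O$ be the largest relation that satisfies (i) and (ii) and relates only states that enable the same responses. Define $\sq_I$ in the same way with commands. Both are preorders that contain $\approx$.

\begin{theorem}\label{thm:m3}
Under M3, a closed loop system is safely desynchronisable with sizes $(m,n)$ iff it is well posed, has the crossing property with $\approx$ in place of $\sq$, and satisfies (O1) with $\sq_O$ and (O2) with $\sq_I$ in place of $\sq$.
\end{theorem}

\begin{proof}
For a run with histories $u,w$ and visible trace $v$, put $e=q_0\cdot u$, $g=q_0\cdot v$ and $f=q_0\cdot w$.

For sufficiency we show by induction that $e\cdot\mu\sq_O g\sq_I f\cdot\nu$. The proof of Lemma~\ref{lem:cross} works for any preorder that satisfies (i) and (ii), and so for $\approx$. If the supervisor sends $a$, then $f\cdot\nu a\approx f\cdot a\nu$, and (i) extends the whole chain by $a$. If the plant sends $b$, then $e\cdot b\mu\approx e\cdot\mu b$, and (ii) extends the chain by $b$. Receptions leave $g$ unchanged and are treated as in Lemma~\ref{lem:inv}. The invariant gives safety and $v\in L$ for every run. A command enabled at $g$ is enabled at $f\cdot\nu$, and a response enabled at $g$ is enabled at $e\cdot\mu$. Either can be sent after both bags have been emptied silently. So Lemma~\ref{lem:crit} applies.

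For necessity, consider runs that end with empty bags. No silent step is then possible. By Lemma~\ref{lem:crit} and legality, $g$ enables exactly the responses of $e$ and the commands of $f$. Sending and delivering one of these gives another such run. Hence $e\sq_O g\sq_I f$. The runs used in Theorem~\ref{thm:main} now give well-posedness, (O1) and (O2). For crossing, sending $a$ and $b$ in either order leads to the same configuration. By Lemma~\ref{lem:crit}, both $q\cdot ab$ and $q\cdot ba$ are bisimilar to it, so they have the same traces.
\end{proof}

Bags can be replaced by more orderly buffers. A \emph{discipline} is a set $\Omega$ of words that contains all one-letter words. It permits R3 only if $ya\in\Omega$, and R4 only if $xb\in\Omega$. Bags are obtained by taking all words, and queues by taking only the one-letter words.

\begin{proposition}
Theorems~\ref{thm:main} and~\ref{thm:m3} hold for every discipline $\Omega$ after two changes. First, (O1) and (O2) are required only when $ya\in\Omega$ and $xb\in\Omega$, respectively. Second, under M1, availability also requires that $q\cdot b\df$, $q\cdot xb\df$ and $b\notin x$ imply $xb\in\Omega$.
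\end{proposition}

\begin{proof}
The invariants use (O1) and (O2) only for receptions that occur. The runs that prove their necessity exist for words in $\Omega$. All other receptions constructed in the proofs take the oldest message, with one exception: the reception of $b$ in the sufficiency part of Theorem~\ref{thm:main}. That reception is permitted by the new requirement, applied at $f$.

To see that the new requirement is necessary, note that $|x|<n$ as before. So the plant can silently send $xb$ from $(p,\eps,\eps,s)$, and $b$ must remain weakly enabled. Silent steps can only append to the response buffer, so $xb\in\Omega$.
\end{proof}

For queues the overtaking property is trivial. Under M3, what remains is well-posedness and a diamond, up to $\approx$, between a command and a response. This agrees with the role of the diamond property for queues in \cite{BC14}.

\section{Conclusions and future work}\label{sec:concl}

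We have characterised safe desynchronisability of deterministic closed loop systems for every pair of bag sizes. The result differs from earlier work in three ways.
\begin{itemize}
\item Two enabled commands need not commute, which confirms an expectation stated in \cite{BC10}. Crossing messages need not commute either, as long as the outcomes are ordered by $\sq$. No half-duplex restriction, as used in \cite{BC14}, is placed on the medium.
\item The admissible sizes are part of the answer. A bag can be too large, because it permits harmful overtaking. The response bag can also be too small, because the plant can fill it and block an enabled response.
\item For finite systems the conditions can be checked in polynomial time. With only legality or only receptivity in place of safety, an exact test is not primitive recursive.
\end{itemize}

Our necessity results concern safe desynchronisability. For plain desynchronisability the conditions are only sufficient, and by Theorem~\ref{thm:hard} no efficiently checkable condition is exact. We have not treated nondeterministic components, actions shared with an environment as in \cite{BC11}, or the method M4. It would also be useful to synthesise supervisors that satisfy the four conditions by construction.

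\end{document}
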